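\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{hyperref}
\usepackage{palatino}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\def\tl{\tilde{\lambda}}

\title{The optimal width for interpolation with random hidden weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many random hidden neurons are needed to interpolate $d$ data points when only the output layer is trained. Let $\lambda\le1$ be a lower bound for the spectrum of the expected Gram matrix of the features. For every Lipschitz activation function and data in a fixed ball, we prove that $O(d/\lambda)$ neurons suffice with probability $1-d^{-100}$. This removes all logarithmic factors from the bounds of Oymak--Soltanolkotabi and Constantinescu--Popescu.

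We also prove matching lower bounds. In particular, for $\lambda\le c/\log^2 d$ the worst case width has exact order $d\log d/(\lambda\log(d/\lambda))$.

Finally, we construct a bounded smooth activation function which needs order $d\log d/\lambda$ neurons on unnormalized data, and we show that for continuous square integrable activation functions no bound in terms of $d$ and $\lambda$ holds in general.
\end{abstract}

\section{Introduction}

A simple way to interpolate $d$ data points with a shallow network is to draw the weights $W$ of $h$ hidden neurons at random and solve a linear system for the output layer. This works for all labels exactly when the $d\times h$ matrix $\sigma(XW^T)$ has rank $d$, where the rows of $X$ are the inputs. For general activation functions, the known guarantees are expressed through
\[
\tl(X)=\lambda_{\min}\big(\EE[\sigma(Xw)\sigma(Xw)^T]\big),\qquad w\sim\mathcal N(0,I).
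\]
We determine how far guarantees of this form can be improved.

\subsection{Lipschitz activation functions}

Oymak and Soltanolkotabi \cite[Section 3]{OS} proved that $h\ge Cd\log^2 d/\tl(X)$ suffices for unit inputs and activation functions with bounded derivative, provided $\tl(X)\ge Cd^{-100}$. Constantinescu and Popescu \cite[Theorem 5.4]{CP} state the bound
\begin{equation}\label{e:CP}
h\ge \frac{C_\sigma\, d\log d}{\tl(X)},
\end{equation}
with failure probability $d^{-100}$, for continuous $\sigma$ which are square integrable for the Gaussian measure and are not polynomials of low degree. Both arguments use the matrix Chernoff inequality \cite{Tropp}, which costs a factor $\log d$, as in Rudelson's theorem \cite{Rud}. The usual ways to avoid this factor \cite{SV,KM} require dimension-free moment or small ball estimates for the marginals of the feature vector. The example in Section \ref{s:normalized} shows that such estimates fail here.

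Recently, Becchetti, Russo and Skorupinski \cite{BRS} proved that $O((d+\log(1/\eta))/\alpha)$ neurons suffice, with failure probability $\eta$, if $\sigma$ is positively homogeneous and not a polynomial and the lines through the inputs make angles at least $\alpha$. Their proof uses the hyperplane arrangement attached to such a $\sigma$.

We assume only that $\sigma$ is $B$-Lipschitz, and prove in Theorem \ref{t:main} that
\begin{equation}\label{e:main}
h\ge C R\,\frac{\log(d/\eta)}{\log R},\qquad R=\max\Big\{d,\frac{B^2\|X\|^2}{\tl(X)}\Big\},
\end{equation}
is enough. For $\eta=d^{-100}$ this is $O(R)$. The theorem comes from a fact about random vectors: $O(d+L^2)$ independent copies of an isotropic $L$-Lipschitz image of a Gaussian vector span $\RR^d$ with high probability. The idea is that the span can grow slowly only if the vector, taken modulo the current span, is concentrated on a few lines. The logarithmic Sobolev inequality limits the variance which these lines can carry.

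\subsection{Optimality of the width}

The papers \cite{OS,CP} do not address the optimality of the bounds above. The lower bounds for exact rank in \cite{BRS} are $h\ge d$ and, for two or three points, $h\ge c\log(1/\eta)/\alpha$. In Section \ref{s:lower} we show that \eqref{e:main} is sharp in the three parameters $d,R,\eta$ simultaneously. We then consider $1$-Lipschitz activation functions and inputs in a fixed ball with $\tl(X)\ge\lambda$. For $\lambda\le c/\log^2d$ and $\eta\le1/d$, we prove that the worst case width has order
\[
\frac d\lambda\cdot\frac{\log(1/\eta)}{\log(d/\lambda)}.
\]
Thus the dependence on $d$ and $1/\lambda$ is multiplicative.

\subsection{Continuous activation functions}

In \cite{CP} the inputs are not normalized and $\sigma$ need not be Lipschitz. Section \ref{s:cont} deals with \eqref{e:CP} in this generality. For bounded $\sigma$ the bound is true, and we construct a single smooth $\sigma$ for which it is sharp, with the exact leading constant. For unbounded $\sigma$ it can fail, already for three points in $[-1,1]$, and replacing $1/\tl(X)$ by a faster growing function does not repair it.

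\section{Interpolation with Lipschitz activation functions}\label{s:upper}

Let $d\ge2$ and let $X\in\RR^{d\times p}$ have rows $x_1,\dots,x_d$. A bias is included, as in \cite{CP}, by taking the last coordinate of each $x_i$ equal to $1$. The matrix $W\in\RR^{h\times p}$ has independent $\mathcal N(0,1)$ entries and $\sigma$ acts entrywise. We write $|\cdot|$ for the Euclidean norm and $\|X\|$ for the operator norm. The letters $c,C$ denote positive absolute constants which may change from line to line.

\begin{defn}
For $\eta\in(0,1)$, let $h_\sigma(X,\eta)$ be the least $h$ such that $\PP(\operatorname{rank}\sigma(XW^T)<d)\le\eta$.
\end{defn}

The columns of $\sigma(XW^T)$ are independent copies of $\sigma(Xw)$. We expose them one at a time, a standard device which is also used in \cite{BRS}. For any random vector $Y\in\RR^d$ with independent copies $Y_1,Y_2,\dots$, and any subspace $F\subset\RR^d$, set
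\[
\rho(F)=\PP(Y\notin F),\qquad F_h=\operatorname{span}(Y_1,\dots,Y_h),\qquad k_h=\operatorname{codim}F_h.
\]
When a subspace is random, probabilities such as $\rho(F)$ are taken over $Y$ alone.

\begin{lem}\label{l:coupon}
Let $1\le m\le d$, and assume that $\rho(F)\ge \operatorname{codim}(F)/H$ whenever $\operatorname{codim}F\le m$. Then
\[
\PP(k_h\le m,\ k_{h+s}>0)\le me^{-s/H}\qquad\text{for all }h,s\ge0.
\]
\end{lem}
\begin{proof}
On the event $k_t\le m$ we have $\EE[k_{t+1}\mid Y_1,\dots,Y_t]=k_t-\rho(F_t)\le e^{-1/H}k_t$. Iterate this from $t=h$ and apply Markov's inequality.
\end{proof}

\subsection{The probability of leaving a subspace}

Until Theorem \ref{t:span} we work under the following assumption.

\begin{ass}\label{a:lip}
We have $R\ge d\ge 2$, the vector $Y\in\RR^d$ is a $\sqrt R$-Lipschitz function of a standard Gaussian vector $w$, and $\EE[YY^T]=I_d$.
\end{ass}

For $1\le k\le d$ we put
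\[
\ell_k=1+\log(R/k)\ge1,\qquad H_k=\frac{64R}{\ell_k}.
\]
Note that $H_k$ increases with $k$. The next lemma is a form of the well known passage from a logarithmic Sobolev inequality to a bound for functions with small support.

\begin{lem}\label{l:tail}
Let $P$ be an orthogonal projection of rank $k\ge1$. For every event $E$ and every $H\ge H_k$,
\begin{equation}\label{e:tail}
\EE\big[|PY|^2\one_E\big]\le\frac12\Big(H\,\PP(E)+\frac{kH_k}{H}\Big).
\end{equation}
Consequently, every subspace $F$ of codimension $k$ satisfies
\begin{equation}\label{e:escape}
\rho(F)\ge k/H_k.
\end{equation}
\end{lem}
\begin{proof}
Let $u=H/4$, $g=(|PY|-\sqrt u)_+$ and $s=\PP(g>0)$. Since $\EE|PY|^2=k$, we have $s\le k/u$. Since $\log\ell\le\ell/2$ for all $\ell>0$,
\[
\log(u/k)\ge\log16+\ell_k-1-\log\ell_k\ge\ell_k/2.
\]
As a function of $w$, $g$ is $\sqrt R$-Lipschitz and its gradient vanishes almost everywhere on $\{g=0\}$. If $s>0$, Jensen's inequality on $\{g>0\}$ and the Gaussian logarithmic Sobolev inequality \cite{Gross} give, in this order,
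\[
\EE[g^2]\log\frac1s\le\EE\Big[g^2\log\frac{g^2}{\EE g^2}\Big]\le2\,\EE|\nabla g|^2\le2Rs.
\]
Hence $\EE g^2\le4Rk/(u\ell_k)=kH_k/(4H)$, which also holds if $s=0$. Now \eqref{e:tail} follows from $|PY|^2\le2u+2g^2$.

For \eqref{e:escape}, let $P$ project onto $F^\perp$ and take $E=\{Y\notin F\}$ and $H=H_k$. The left side of \eqref{e:tail} is then $k$.
\end{proof}

By \eqref{e:escape}, the expected number of copies needed to span $\RR^d$ is at most $\sum_kH_k/k$. When $R$ is comparable to $d$, this sum has order $R\log\log R$. To remove the last factor we show that $F_h$ is usually easier to leave than \eqref{e:escape} suggests.

\subsection{Heavy and light classes}

\begin{defn}
Let $F$ have codimension $k\ge1$. A \emph{class} of $F$ is a set $G\setminus F$, where $G\supset F$ is a subspace of dimension $\dim F+1$. The classes partition $\RR^d\setminus F$. A class is \emph{heavy} if $Y$ belongs to it with probability greater than $1/(16H_k)$, and \emph{light} otherwise. We denote by $q(F)$ the probability that $Y$ belongs to some light class of $F$.
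\end{defn}

We first improve \eqref{e:escape} when $q(F)$ is small.

\begin{lem}\label{l:heavy}
If $F$ has codimension $k\ge1$, then
\[
k\le H_k\,q(F)+8\sqrt{H_1H_k}\,\rho(F).
\]
\end{lem}
\begin{proof}
Let $P$ project onto $F^\perp$, and split $k=\EE|PY|^2$ according to the class of $Y$. By \eqref{e:tail} with $H=H_k$, the light classes together contribute at most $(H_kq(F)+k)/2$.

On a class $G\setminus F$, the map $P$ agrees with the projection onto the line $G\cap F^\perp$. We may therefore apply \eqref{e:tail} in rank one, with $H=4\sqrt{H_1H_k}\ge H_1$, to each heavy class separately. There are at most $16H_k\rho(F)$ heavy classes, so they contribute at most
\[
\frac12\Big(H\rho(F)+16H_k\rho(F)\frac{H_1}{H}\Big)=4\sqrt{H_1H_k}\,\rho(F).
\]
Adding the two contributions gives the claim.
\end{proof}

The next lemma will show that $q(F_h)$ is small on average. It concerns an arbitrary finite family of vectors. Put $\pi_k=k\ell_k/H_k$.

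\begin{lem}\label{l:light}
Let $1\le k\le d$. Assume that $G=\operatorname{span}(z_1,\dots,z_n)$ has codimension $k-1$ and that $\rho(G)\le\pi_k$. Let $G_l=\operatorname{span}(z_i:i\ne l)$. Then at most $16H_k\rho(G)$ indices $l$ satisfy
\[
G_l\ne G\quad\text{and}\quad\PP(Y\in G\setminus G_l)\le\frac1{16H_k}.
\]
\end{lem}
\begin{proof}
Otherwise we can choose a set $J$ of $j=\lfloor16H_k\rho(G)\rfloor+1$ such indices. Let $G_J=\operatorname{span}(z_i:i\notin J)$. For $l\in J$, the vector $z_l$ occurs in no linear relation among $z_1,\dots,z_n$. Hence
\[
G=G_J\oplus\bigoplus_{l\in J}\RR z_l,
\]
and $G_l$ consists of the vectors of $G$ whose coordinate along $z_l$ is zero. It follows that $G_J=\bigcap_{l\in J}G_l$, and that its codimension $r=k-1+j$ satisfies
\[
j\le r\le d,\qquad r\le k+16H_k\pi_k\le17k\ell_k.
\]
Thus $\ell_k=\ell_r+\log(r/k)\le\ell_r+3+\ell_k/2$. Since $\ell_r\ge1$, this gives $\ell_k\le8\ell_r$, that is, $H_r\le8H_k$. We apply \eqref{e:escape} to $G_J$ and get
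\[
\frac j{8H_k}\le\frac r{H_r}\le\rho(G_J)\le\rho(G)+\sum_{l\in J}\PP(Y\in G\setminus G_l)\le\rho(G)+\frac j{16H_k}.
\]
So $j\le16H_k\rho(G)$, contrary to the choice of $j$.
\end{proof}

\subsection{The number of hidden neurons}

We combine the two lemmas by a leave-one-out count, in the spirit of the sampling lemma of \cite{GW}.

\begin{prop}\label{p:mean}
Under Assumption \ref{a:lip}, the time $N=\min\{h:k_h=0\}$ satisfies $\EE N\le CR$.
\end{prop}
\begin{proof}
The codimension passes from $k$ to $k-1$ at most once, so for $0\le k\le d$,
\begin{equation}\label{e:once}
\sum_{h\ge0}\EE\big[\rho(F_h)\one_{\{k_h=k\}}\big]=\sum_{h\ge0}\PP(k_h=k,\ k_{h+1}=k-1)\le1.
\end{equation}
Fix $k\ge1$ and let $S_h=\{k_h=k,\ \rho(F_h)\le\pi_k\}$. For $l\le h+1$, let $G_l=\operatorname{span}(Y_i:i\le h+1,\ i\ne l)$. Let $A_l$ be the event that $G_l$ has codimension $k$, that $\rho(G_l)\le\pi_k$, and that $Y_l$ lies in a light class of $G_l$. By symmetry,
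\[
\PP(A_l)=\PP(A_{h+1})=\EE[q(F_h)\one_{S_h}].
\]
If $A_l$ occurs, then $k_{h+1}=k-1$, $\rho(F_{h+1})\le\rho(G_l)\le\pi_k$, and the light class containing $Y_l$ is $F_{h+1}\setminus G_l$. Lemma \ref{l:light} therefore gives
\[
\sum_{l=1}^{h+1}\one_{A_l}\le16H_k\,\rho(F_{h+1})\one_{\{k_{h+1}=k-1\}}.
\]
We take expectations, divide by $h+1$, and sum over the integers $h\ge R$. By \eqref{e:once},
\begin{equation}\label{e:q}
\sum_{h\ge R}\EE[q(F_h)\one_{S_h}]\le\frac{16H_k}R.
\end{equation}

Using Lemma \ref{l:heavy} on $S_h$, and $\rho(F_h)>\pi_k$ on $\{k_h=k\}\setminus S_h$, we obtain
\[
\one_{\{k_h=k\}}\le\frac{H_k}k\,q(F_h)\one_{S_h}+\Big(\frac1{\pi_k}+\frac{8\sqrt{H_1H_k}}k\Big)\rho(F_h)\one_{\{k_h=k\}}.
\]
Together with \eqref{e:once} and \eqref{e:q}, this yields
\[
\sum_{h\ge R}\PP(k_h=k)\le\frac{16H_k^2}{kR}+\frac1{\pi_k}+\frac{8\sqrt{H_1H_k}}k\le\frac{CR}k\Big(\frac1{\ell_k^2}+\frac1{\sqrt{\ell_1\ell_k}}\Big).
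\]
For each integer $j\ge1$, the indices $k$ with $j\le\ell_k<j+1$ lie in an interval of the form $(a,ea]$, so the sum of $1/k$ over them is at most $2$. Hence
\[
\EE N=\sum_{h\ge0}\PP(k_h>0)\le R+1+CR\sum_{1\le j\le\ell_1}\Big(\frac1{j^2}+\frac1{\sqrt{\ell_1j}}\Big)\le CR.\qedhere
\]
\end{proof}

\begin{thm}\label{t:span}
Under Assumption \ref{a:lip}, if $\eta\in(0,1)$ and $h\ge CR\log(d/\eta)/\log R$, then $Y_1,\dots,Y_h$ span $\RR^d$ with probability at least $1-\eta$.
\end{thm}
\begin{proof}
If $R>d^2$, then $H_d\le128R/\log R$. By \eqref{e:escape} and Lemma \ref{l:coupon}, $\PP(k_h>0)\le de^{-h/H_d}$, which proves the theorem in this case.

Assume now that $R\le d^2$. By Proposition \ref{p:mean}, there is $1\le n\le CR$ with $\PP(k_n=0)\ge1/2$. Changing one $Y_i$ changes $k_n$ by at most $1$. By the bounded differences inequality \cite{McD}, each of the events $\pm(k_n-\EE k_n)\ge t$ has probability at most $e^{-2t^2/n}$. The lower tail with $t=\EE k_n$ gives $\EE k_n\le\sqrt n$. The upper tail then gives
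\[
\PP(k_n>m)\le R^{-2},\qquad m=\min\big\{d,\lfloor\sqrt n(1+\sqrt{\log R})\rfloor\big\}.
\]
Since $m\le CR^{3/4}$ and $\ell_m\ge1$, we have $\ell_m\ge c\log R$. Thus $s=\lceil3H_m\log R\rceil\le CR$, and Lemma \ref{l:coupon} with $H=H_m$ gives
\[
\PP(k_{n+s}>0)\le R^{-2}+mR^{-3}\le1/R.
\]
So $\lceil\log(1/\eta)/\log R\rceil$ independent blocks of $n+s\le CR$ vectors all fail to span with probability at most $\eta$. As $\log R\le2\log d$, the number of blocks is at most $2\log(d/\eta)/\log R$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{t:main}
Let $\sigma$ be $B$-Lipschitz, let $\tl(X)>0$, and let $R\ge\max\{d,B^2\|X\|^2/\tl(X)\}$. Then, for every $\eta\in(0,1)$,
\[
h_\sigma(X,\eta)\le CR\,\frac{\log(d/\eta)}{\log R}.
\]
\end{thm}
\begin{proof}
Let $\tilde\Sigma=\EE[\sigma(Xw)\sigma(Xw)^T]$. The vector $Y=\tilde\Sigma^{-1/2}\sigma(Xw)$ satisfies Assumption \ref{a:lip}, and multiplication by $\tilde\Sigma^{-1/2}$ preserves rank. Apply Theorem \ref{t:span}.
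\end{proof}

\begin{cor}\label{c:ball}
If $\sigma$ is $1$-Lipschitz, $|x_i|\le2$ for all $i$, and $\tl(X)\ge\lambda$ with $0<\lambda\le1$, then
\[
h_\sigma(X,\eta)\le C\,\frac d\lambda\cdot\frac{\log(d/\eta)}{\log(d/\lambda)}.
\]
In particular, $h_\sigma(X,d^{-100})\le Cd/\lambda$.
\end{cor}
\begin{proof}
Since $\|X\|^2\le4d$, we can take $R=4d/\lambda$.
\end{proof}

\section{Optimality of the width}\label{s:lower}

\subsection{The case of general data}

Orthogonal inputs already show that Theorem \ref{t:main} is sharp.

\begin{prop}\label{p:orth}
Let $\sigma(t)=(t-1)_+$. There is an absolute constant $R_0$ such that, for all $d\ge2$ and $R\ge\max\{d,R_0\}$, some $X\in\RR^{d\times d}$ satisfies $\|X\|^2/\tl(X)=R$ and
\[
h_\sigma(X,\eta)\ge cR\,\frac{\log(d/\eta)}{\log R}\qquad\text{for all }\eta\le1/2.
\]
\end{prop}
\begin{proof}
Let $X=I_d/T$ with $T>0$, let $\xi\sim\mathcal N(0,1)$, and put $\theta=\PP(\xi>T)\le1/2$. The coordinates of $\sigma(Xw)$ are independent copies of $(\xi-T)_+/T$. Hence $\tl(X)/\|X\|^2=\operatorname{Var}((\xi-T)_+)$, which is continuous in $T$ and asymptotic to $2\theta/T^2$ as $T\to\infty$. For $R\ge R_0$ we can choose a large $T$ which makes it equal to $1/R$. Then $T^2\le C\log R$ and $\theta\le C\log R/R$.

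The rows of $\sigma(XW^T)$ vanish independently, each with probability $(1-\theta)^h\ge e^{-2\theta h}$. So the rank is less than $d$ with probability at least $1-\exp(-de^{-2\theta h})$. If this is at most $\eta\le1/2$, then $de^{-2\theta h}\le2\eta$, and therefore $h\ge\log(d/\eta)/(4\theta)$.
\end{proof}

\subsection{The case of normalized data}\label{s:normalized}

The previous example does not produce the product $d/\lambda$ of Corollary \ref{c:ball}, because there $\|X\|\le 1$. For this we use four tight clusters of points which satisfy exactly one linear relation. A neuron rarely breaks this relation, but when it does, a whole cluster typically contributes.

\begin{thm}\label{t:lower}
There is an absolute constant $c_0\in(0,1)$ with the following property. For all $d\ge4$ and $0<\lambda\le c_0/\log^2d$, there are $T>0$ and points $x_1,\dots,x_d\in\RR^{d+3}$, with last coordinate $1$ and $|x_i|\le2$, such that for $\sigma(t)=\min\{t,T\}$ we have $\lambda\le\tl(X)\le C\lambda$ and
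\[
h_\sigma(X,\eta)\ge c\,\frac d\lambda\cdot\frac{\log(1/\eta)}{\log(d/\lambda)}\qquad\text{for all }\eta\in(0,1).
\]
\end{thm}
\begin{proof}
We choose $T\ge6$ at the end. Put
\[
\beta=\sqrt{\log d},\qquad\delta=\frac1{T\beta},\qquad\theta=\frac{e^{-T^2/4}}T,\qquad m=\frac{\sqrt{d\theta}}T.
\]

\emph{The data.} Split $\{1,\dots,d\}$ into sets $I_1,\dots,I_4$ whose sizes differ by at most one, so that $|I_j|\ge d/8$. Consider the vector with entries $1/|I_j|$ on $I_j$ for $j=1,2$ and $-1/|I_j|$ on $I_j$ for $j=3,4$. Its squared norm is at most $32/d$, so its normalization $v$ satisfies $\sum_{i\in I_1}v_i\ge\sqrt d/6$. Let $u_1=-u_2=(1,0)$ and $u_3=-u_4=(0,1)$. Let $z_i=e_i-v_iv$ be the projection of the $i$th basis vector of $\RR^d$ onto $v^\perp$, and define
\[
x_i=(u_j,\ \delta z_i,\ 1)\qquad\text{for }i\in I_j.
\]
Then $|x_i|^2\le3$, and
\begin{equation}\label{e:X}
X^Tv=0,\qquad|X^T\omega|\ge\delta|\omega|\quad\text{for }\omega\perp v.
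\end{equation}
Write $w=(a,g,b)\in\RR^2\times\RR^d\times\RR$ and $\sigma(Xw)=Xw-\psi$, where $\psi_i=(\langle w,x_i\rangle-T)_+$.

\emph{Upper bounds for $\psi$.} Let $M=\max_i|\langle g,z_i\rangle|$. We have $\EE e^{\beta M}\le2de^{\beta^2/2}\le d^2$. Since $\beta\ge1$, Jensen's inequality gives $\EE e^{T\delta M}=\EE e^{M/\beta}\le e^2$. In particular,
\[
\EE e^{T\delta M/2}\le e,\qquad\PP(\delta M\le3/T)\ge1/2.
\]
For $i\in I_j$ we have $\langle w,x_i\rangle\le\zeta_j+\delta M$, where $\zeta_j=\langle a,u_j\rangle+b\sim\mathcal N(0,2)$ is independent of $M$. The density of $\zeta_j$ at any $t\in\RR$ is at most $(4\pi)^{-1/2}e^{-T^2/4-T(t-T)/2}$. Integrating this bound, we get for all $s\ge0$
\[
\PP(\zeta_j+s>T)\le\theta e^{Ts/2},\qquad\EE(\zeta_j+s-T)_+^2\le5\theta e^{Ts/2}/T^2.
\]
We take $s=\delta M$ and average, to obtain
\begin{equation}\label{e:psi}
\PP(\psi\ne0)\le11\theta,\qquad\EE|\psi|^2\le16m^2.
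\end{equation}

\emph{A lower bound for $f=\langle v,\psi\rangle$.} The four events
\[
T+\frac4T\le a_1+b\le T+\frac5T,\qquad|a_1-b|\le1,\qquad|a_2|\le1,\qquad\delta M\le\frac3T
\]
are independent, and their intersection has probability at least $c\theta$. On this intersection $\psi_i\ge1/T$ for $i\in I_1$. Also $b\le T/2+1$ there, so $\langle w,x_i\rangle\le T/2+3\le T$ and $\psi_i=0$ for $i\notin I_1$. Hence $f\ge\sqrt d/(6T)$ on the intersection. Writing $\|\cdot\|_2$ for the Gaussian $L^2$ norm, we conclude that $\|f\|_2\ge2c_1m$ for an absolute constant $c_1\in(0,1)$.

If $L$ is a linear function of $w$ with $\|L\|_2=1$, then $\EE L^4=3$. By H\"older's inequality, \eqref{e:psi} and $T\ge6$,
\[
|\EE[fL]|\le\|f\|_2(33\theta)^{1/4}\le\|f\|_2/2.
\]
So the $L^2$ distance from $f$ to the space of linear functions is at least $\|f\|_2/2\ge c_1m$.

\emph{The smallest eigenvalue.} Suppose that
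\begin{equation}\label{e:cond}
\delta\ge80m/c_1.
\end{equation}
Write a unit vector as $\omega=\alpha v+\omega'$ with $\omega'\perp v$. By \eqref{e:X},
\[
\langle\omega,\sigma(Xw)\rangle=\langle X^T\omega',w\rangle-\langle\omega,\psi\rangle=\big(\langle X^T\omega',w\rangle-\alpha f\big)-\langle\omega',\psi\rangle.
\]
If $|\omega'|>c_1/16$, the middle expression has norm at least $\delta c_1/16-4m\ge m$. Otherwise $|\alpha|\ge1/2$, and the last expression has norm at least $c_1m/2-4m|\omega'|\ge c_1m/4$. For $\omega=v$ the norm is at most $4m$. Therefore
\[
c_1^2m^2/16\le\tl(X)\le16m^2.
\]

\emph{The choice of $T$.} We choose $T$ so that $c_1^2m^2/16=\lambda$, that is, $e^{-T^2/4}/T^3=16\lambda/(c_1^2d)$. If $c_0$ is small, then $T\ge6$ and $T^2\le4\log(d/\lambda)$. Using $\lambda\log(1/\lambda)\le\sqrt\lambda$, we get
\[
m^2/\delta^2\le C\lambda\log(d/\lambda)\log d\le C(c_0+\sqrt{c_0}),
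\]
so \eqref{e:cond} holds for small $c_0$. Moreover, $\theta=m^2T^2/d\le C\lambda\log(d/\lambda)/d$.

With probability at least $(1-11\theta)^h\ge e^{-22\theta h}$, all $h$ neurons have $\psi=0$. In that case $v^T\sigma(XW^T)=0$ by \eqref{e:X}. Hence $h_\sigma(X,\eta)\ge\log(1/\eta)/(22\theta)$, which is the desired bound.
\end{proof}

If $4$ divides $d$, all the $x_i$ have the same norm. Dividing the $x_i$ and $T$ by it gives an example on the unit sphere, as in \cite{OS}, and changes $\tl(X)$ by a factor of at most $3$.

\begin{cor}\label{c:sharp}
Let $d\ge4$, $0<\lambda\le c_0/\log^2d$ and $0<\eta\le1/d$. The supremum of $h_\sigma(X,\eta)$, over all $1$-Lipschitz $\sigma$ and all sets of $d$ inputs in any dimension with $|x_i|\le2$ and $\tl(X)\ge\lambda$, lies between two absolute constant multiples of
\[
\frac d\lambda\cdot\frac{\log(1/\eta)}{\log(d/\lambda)}.
\]
\end{cor}
\begin{proof}
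Combine Corollary \ref{c:ball} and Theorem \ref{t:lower}, noting that $\log(d/\eta)\le2\log(1/\eta)$.
\end{proof}

\section{Continuous activation functions}\label{s:cont}

In this section the data are one dimensional: $x_i=(t_i,1)$ and $w=(a,b)$, so the coordinates of $\sigma(Xw)$ are $\sigma(at_i+b)$.

\subsection{The bounded case}

We first build an activation function which imitates any distribution on $\{-1,0,1\}^d$. The idea of storing countably many functions in one activation function is due to Maiorov and Pinkus \cite{MP}.

\begin{lem}\label{l:univ}
There is $\sigma\in C^\infty(\RR)$, with $|\sigma|\le1$ and $|\sigma'|\le1$, such that for every $d$ and every probability measure $\nu$ on $\{-1,0,1\}^d$, the law of $\sigma(Xw)$ is arbitrarily close to $\nu$ in total variation for suitable $t_1<\dots<t_d$.
\end{lem}
\begin{proof}
Consider the countably many triples $(d,\nu,\epsilon)$ in which $\epsilon\in(0,1)$ and the masses of $\nu$ are rational. For each triple choose disjoint compact sets $K_s\subset\RR\setminus\{0\}$, indexed by $s\in\{-1,0,1\}^d$, with $\PP(a\in K_s)\ge(1-\epsilon)\nu(s)$. Choose $\kappa>0$ and smooth functions $g_1,\dots,g_d:\RR\to[-1,1]$ such that $g_i=s_i$ on the $\kappa$-neighborhood of $K_s$. We can arrange that these neighborhoods and the supports of the $g_i$ lie in a set $A=\{r\le|t|\le r'\}$ with $r>0$.

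We go through the triples in order. For each one we choose $t_1<\dots<t_d$ successively, so large that $\PP(|b|\ge\kappa t_1)\le\epsilon$, that $t_i\ge\sup|g_i'|$, and that $t_iA$ is at distance at least $1$ from a symmetric interval containing all the dilated sets chosen before. Let $\sigma(t)=g_i(t/t_i)$ on $t_iA$, and $\sigma=0$ outside all these sets. Then $\sigma$ is smooth and satisfies the two bounds.

If $a\in K_s$ and $|b|<\kappa t_1$, then $\sigma(at_i+b)=g_i(a+b/t_i)=s_i$ for all $i$. Thus $\PP(\sigma(Xw)=s)\ge(1-\epsilon)^2\nu(s)$ for every $s$, and the total variation distance is at most $2\epsilon$.
\end{proof}

\begin{thm}\label{t:bounded}
If $|\sigma|\le1$, then every data set with $\tl(X)\ge\lambda>0$ satisfies $h_\sigma(X,\eta)\le\lceil(d/\lambda)\log(d/\eta)\rceil$. For the function $\sigma$ of Lemma \ref{l:univ},
\[
\sup\big\{h_\sigma(X,\eta):\ t_1<\dots<t_d,\ \tl(X)\ge\lambda\big\}=(1+o(1))\,\frac d\lambda\log\frac d\eta
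\]
as $d\to\infty$, uniformly in $\lambda\in(0,1)$ and $\eta\in(0,1/2]$.
\end{thm}
\begin{proof}
The upper bound is standard and also follows from \cite{Tropp}. Let $Y=\sigma(Xw)$, let $F$ have codimension $k$, and let $P$ project onto $F^\perp$. Then $k\lambda\le\EE|PY|^2\le d\rho(F)$, so Lemma \ref{l:coupon} applies with $m=d$ and $H=d/\lambda$.

For the lower bound, recall that a Hadamard matrix of order $n$ exists whenever $n-1$ is a prime congruent to $3$ modulo $4$ \cite{Paley}. By the prime number theorem for arithmetic progressions, there is $Q\in\{-1,1\}^{n\times n}$ with $QQ^T=nI_n$, where $n\le d$ and $n/d\to1$. Fix $\lambda'\in(\lambda,1)$ with $\lambda'\le(1+1/d)\lambda$. Let $\nu$ be the law of the following vector. Its first $n$ coordinates equal each column of $Q$ with probability $\lambda'/n$, and all vanish with probability $1-\lambda'$. Its other coordinates are uniform signs, independent of each other and of the first $n$. The second moment matrix of $\nu$ is $\operatorname{diag}(\lambda'I_n,I_{d-n})$.

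Let $Z$ count the columns of $Q$ which do not occur in $h$ samples from $\nu$. If $Z>0$, the samples do not span $\RR^d$. We have $\mu:=\EE Z=n(1-\lambda'/n)^h$, and $\EE Z^2\le\mu+\mu^2$ because $1-2\lambda'/n\le(1-\lambda'/n)^2$. Hence $\PP(Z>0)\ge\mu/(1+\mu)$. Take the largest $h$ with $\mu\ge3\eta$. Then
\[
\PP(Z>0)>\eta,\qquad h+1>\frac{\log(n/(3\eta))}{-\log(1-\lambda'/n)}=(1-o(1))\frac d\lambda\log\frac d\eta.
\]
The strict inequalities $\lambda'>\lambda$ and $\PP(Z>0)>\eta$ leave room for a small total variation perturbation of $\nu$ among laws on $[-1,1]^d$. Lemma \ref{l:univ} therefore gives a data set with $\tl(X)\ge\lambda$ and $h_\sigma(X,\eta)\ge h+1$.
\end{proof}

This $\sigma$ satisfies the hypotheses of \cite[Theorem 5.4]{CP} for every $d$. So, without a bound on the inputs, the order in \eqref{e:CP} cannot be lowered, whatever the constant $C_\sigma$.

\subsection{The unbounded case}

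\begin{prop}\label{p:false}
Let $\Lambda:(0,\infty)\to(0,\infty)$ be nonincreasing. There are a continuous non-polynomial $\sigma\in L^2(\RR)$ and data sets $X_n$, each consisting of three points $t_i\in[-1,1]$, such that $\tl(X_n)>0$ and
\[
h_\sigma(X_n,1/2)\ge n\,\Lambda(\tl(X_n))\qquad\text{for all }n\ge1.
\]
\end{prop}
\begin{proof}
Let $0<\epsilon_n\le1/10$, to be chosen below. Let $\sigma=\sum_{n\ge1}\sigma_n$, where $\sigma_n$ is a triangular spike with support $[n,n+\epsilon_n/2]$ and $\int\sigma_n^2=2^{-n}$. Let $X_n$ be given by $(t_1,t_2,t_3)=(-\epsilon_n,0,\epsilon_n)$.

Suppose that $a\in[1,2]$ and $at_i+b\in\operatorname{supp}\sigma_n$. The other two numbers $at_j+b$ are at distance between $\epsilon_n$ and $4\epsilon_n$ from $at_i+b$, so they lie in the support of no spike. Integrating over these three disjoint events, and writing $\varphi$ for the standard Gaussian density, we find
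\[
\tl(X_n)\ge\kappa_n:=2^{-n}\varphi(n+1)\,\PP(1\le a\le2).
\]
The number $\kappa_n$ does not depend on the widths of the spikes.

The relation $\sigma(b-a\epsilon_n)-2\sigma(b)+\sigma(b+a\epsilon_n)=0$ holds unless a corner of $\sigma$ lies within $|a|\epsilon_n$ of $b$. Each interval $[j,j+1)$, $j\in\mathbb Z$, contains at most three corners. So the sum of $\varphi(y+s)$ over the corners $y$ is at most $C$ for every $s$, and the relation fails with probability at most $C\epsilon_n$. By the union bound, $h_\sigma(X_n,1/2)\ge c/\epsilon_n$. It remains to choose $\epsilon_n\le c/(n\Lambda(\kappa_n))$.
\end{proof}

With $\Lambda(\lambda)=1+1/\lambda$, this shows that \cite[Theorem 5.4]{CP} needs an additional hypothesis, such as boundedness of $\sigma$. The argument given there controls the width through the smallest eigenvalue of a truncated second moment matrix, which can be far below $\tl(X)$.

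\section{Extensions and Comments}

The Gaussian distribution enters Section \ref{s:upper} only through Lemma \ref{l:tail}. If the rows of $W$ are independent with a common density satisfying a logarithmic Sobolev inequality, with constant $K$ times the Gaussian one, then Theorem \ref{t:main} holds with $KB^2$ in place of $B^2$.

Theorem \ref{t:main} also applies to the last hidden layer of a deep network. We condition on the earlier layers and let $X$ be the matrix of their outputs. In the deep architecture of \cite{CP}, where each neuron of the first layer is followed by its own chain of activations, the effective activation function is $\sigma\circ\dots\circ\sigma$. If $\sigma$ is $1$-Lipschitz, Corollary \ref{c:ball} applies to this composition with a constant independent of the depth.

Our lower bounds are worst case statements, and in Theorem \ref{t:lower} the level $T$ depends on $d$ and $\lambda$. Particular activation functions can do better. For instance, if $\sigma$ is real analytic and $\tl(X)>0$, then for $h=d$ the determinant of $\sigma(XW^T)$ is a nonzero analytic function of $W$, so $d$ neurons suffice almost surely.

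Two questions remain open. We have not shown that Corollary \ref{c:ball} is sharp for all $\lambda>c_0/\log^2d$, or for constant $\eta$. Also, our method concerns the rank alone. Unlike matrix concentration, it gives no lower bound on the smallest singular value of $\sigma(XW^T)$, and the optimal width for such a bound may be larger.

\end{document}
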